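# Unavoidable relaxed structural balance: tight bounds for worst-case and random signs

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed correlation clustering (RCC) problem divides a signed network into at most $k$ clusters so that each block of arcs is as nearly one-signed as possible. We ask how much of the resulting balance is present whatever the signs are. The *margin* of a signed digraph is the relaxed balance of an optimal partition minus its relaxed imbalance. For every weighted digraph on $n$ vertices and every $k\ge3$, we show that the least margin over all signings and the mean margin under uniformly random signs both equal $\Phi+T$ up to an absolute constant factor. Here $\Phi$ and $T$ are the values of two explicit convex programs. If $\ln k/\ln\ln n\to\infty$ and $T=o(\Phi)$, both margins are $(1+o(1))\Phi$, so random signs are asymptotically the least balanced ones. For unit weights, we deduce an asymptotic entropy formula for digraphs of constant out-degree when $k\to\infty$ and $k^2=o(m)$, where $m$ is the number of arcs. We also find the order of the margin that $m$ unit-weight arcs guarantee, for all $m$ and $k\ge3$.

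**Keywords:** Structural balance; Signed graph; Blockmodel; Null model; Convex programming.

## 1. Introduction

Balance theory goes back to Heider [14]. In the graph models of Cartwright and Harary [2] and Davis [5], a balanced group consists of factions with friendly relations inside and hostile relations between them. Doreian and Mrvar [7] measured the distance from this ideal by solving a partitioning problem. They later relaxed the model [8] to accommodate processes such as mediation: any block of arcs may be positive or negative, and only the arcs of the minority sign are penalized.

Figueiredo and Moura [10] named the resulting optimization problem RCC, proved it NP-hard and formulated it as an integer program. Its optimal value never increases with the number $k$ of clusters, and in their experiments it falls quickly. For one network on 18 vertices it is $32,21,13,8$ for $k=2,3,4,5$, and zero for $k=10$. Part of such a fall may reflect social structure. Another part occurs for any signs at all, because a model with more clusters has more freedom. One needs to know this second part in order to interpret the curve.

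This paper determines that part and makes three contributions. First, for every weighted digraph and every $k\ge3$, we find it up to an absolute constant factor, for both worst-case and random signs. It has two sources: the choice of a cluster for each vertex, and the choice of a sign for each block. Second, when the first source dominates and $k$ grows faster than every power of $\ln n$, we find the exact leading term, which is the same for worst-case and random signs. Third, we derive explicit formulas for unweighted digraphs.

Section 2 states the problem and reviews related work. Section 3 introduces the convex programs and proves the two main theorems. Section 4 treats unweighted digraphs, and Section 5 lists limitations and open questions. Two technical lemmas are proved in Appendix A.

## 2. Notation and problem definition

Let $D=(V,A)$ be a digraph with $n\ge3$ vertices and $m\ge1$ arcs. Loops and parallel arcs are excluded, but opposite arcs are allowed. Each arc has a weight $w_a>0$, and $W=\sum_a w_a$. The sets of arcs leaving, entering and meeting $v$ are $\delta^+(v)$, $\delta^-(v)$ and $\delta(v)$. We write $w_B$ for the restriction of $w$ to $B\subseteq A$. All implied constants are absolute, and $x\asymp y$ means that $x=O(y)$ and $y=O(x)$.

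A *signing* is a vector $s\in\{-1,1\}^A$. For $X,Y\subseteq V$, let $\Omega^+(X,Y)$ and $\Omega^-(X,Y)$ be the total weights of the positive and negative arcs from $X$ to $Y$, and put $\sigma=\Omega^+-\Omega^-$. Given a partition $P=\{S_1,\dots,S_l\}$, the arcs from $S_i$ to $S_j$ form a *block*, where $i=j$ is allowed. As in [10], the relaxed imbalance and relaxed balance of $P$ are
$$RI(P)=\sum_{i,j}\min\{\Omega^+(S_i,S_j),\Omega^-(S_i,S_j)\},\qquad RB(P)=W-RI(P).$$
Let $\mathrm{RCC}(s,k)$ be the minimum of $RI(P)$ over partitions into at most $k$ clusters. The *margin* is
$$\Gamma(s,k)=W-2\,\mathrm{RCC}(s,k)=\max_{|P|\le k}\sum_{i,j}|\sigma(S_i,S_j)|.$$
Equivalently,
$$\Gamma(s,k)=\max_{\pi,M}\sum_{a=(u,v)\in A}w_as_a\,M(\pi(u),\pi(v)),\tag{1}$$
where $\pi:V\to\{1,\dots,k\}$ and $M\in[-1,1]^{k\times k}$.

**Problem 2.1 (Baseline problem).** Given $D$, $w$ and $k$, estimate
$$\Gamma_{\min}(k)=\min_s\Gamma(s,k)\qquad\text{and}\qquad\Gamma_{\rm avg}(k)=2^{-m}\sum_s\Gamma(s,k).$$

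The first quantity is the margin that every signing attains. The second is the margin expected when the signs are independent fair coin tosses.

We know of no earlier treatment of this problem. Work on RCC has concentrated on exact and heuristic methods [8, 10, 18], and an information criterion for choosing a signed blockmodel is proposed in [11]. The analogous concern for modularity, that random networks can score well, was raised in [12].

The closest mathematical results lie at the two ends of the range of $k$. For a bounded number of clusters, the relevant tools are Littlewood's mixed-norm inequality [16] and the $n^{3/2}$ discrepancy bounds for sign matrices and complete graphs [1, 9]. Our constant-factor lower bound extends that method. At the other end, zero imbalance is a homomorphism condition. Counting lower bounds and colouring upper bounds for such conditions appear in [13, 15, 21]. These results do not estimate the imbalance that remains when $k$ is too small for an exact fit.

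**Remark 2.2.** Two clusters guarantee no margin. Take unit weights, a positive directed triangle, and its three opposite arcs with negative signs. Then $\Gamma(s,2)=0$. We therefore assume $k\ge3$.

## 3. Convex programming bounds

For $y\in[-1,1]$, let
$$\psi(y)=\tfrac12(1+y)\ln(1+y)+\tfrac12(1-y)\ln(1-y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}.$$
A random sign with mean $y$ has entropy $\ln2-\psi(y)$. The series shows that, for $0\le\theta\le1$,
$$y^2/2\le\psi(y)\le\min\{y^2,\;y^2/2+y^4\},\qquad\psi(\theta y)\le\theta^2\psi(y).\tag{2}$$
For $\lambda>0$, put
$$\varphi(z,\lambda)=\lambda\ln\cosh(z/\lambda)=\max_{|y|\le1}\{zy-\lambda\psi(y)\}.\tag{3}$$
The maximum is attained at $y=\tanh(z/\lambda)$, and $\partial\varphi/\partial\lambda=-\psi(y)$ for this $y$. The function $\varphi$ is nonnegative, and it is convex and nonincreasing in $\lambda$.

Throughout, $b=\ln k$. The first program measures the gain from choosing the clusters:
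$$\Phi=\inf_{\lambda\in(0,\infty)^V}\Big\{b\sum_{v\in V}\lambda_v+\sum_{a=(u,v)\in A}\varphi\big(w_a,\min\{\lambda_u,\lambda_v\}\big)\Big\}.\tag{4}$$
The second measures the gain from choosing the signs of the blocks:
$$T=\max\Big\{\sum_{a\in A}w_ay_a:\ y\in[0,1]^A,\ \sum_{a\in A}y_a^2\le k^2,\ \sum_{a\in\delta(v)}y_a^2\le k\ \ \forall v\in V\Big\}.\tag{5}$$

For $\beta>0$ and a finite index set $J$, we also use the following norm on $\mathbb R^J$:
$$K_\beta(z)=\max\Big\{\langle z,y\rangle:\ y\in[-1,1]^J,\ \sum_j\psi(y_j)\le\beta\Big\}.$$
Up to constants, this is the functional that Montgomery-Smith [17] used for sums of random signs. The properties below are standard, and Appendix A contains a proof.

**Lemma 3.1.**

(a) *For $y\in[-1,1]^J$, $\langle z,y\rangle\le K_\beta(z)\max\{1,\beta^{-1}\sum_j\psi(y_j)\}^{1/2}$. In particular, $K_\beta\ge(\beta/b)K_b$ if $\beta\le b$.*

(b) *$K_\beta(z)\le\min\{\|z\|_1,\sqrt{2\beta}\,\|z\|_2\}$. If $\beta\ge1$, then $z=z'+z''$ with $\|z'\|_1\le2K_\beta(z)$ and $\sqrt\beta\,\|z''\|_2\le2K_\beta(z)$.*

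(c) *$K_\beta(z)=\inf_{\lambda>0}\{\beta\lambda+\sum_j\varphi(z_j,\lambda)\}$.*

(d) *A uniform $f\in\{-1,1\}^J$ satisfies $\langle z,f\rangle\ge(1-2/\sqrt\beta)K_\beta(z)$ with probability at least $\frac12e^{-\beta-2\sqrt\beta}$.*

Let $L=\sum_vK_b(w_{\delta(v)})$. The term of an arc in (4) is the larger of $\varphi(w_a,\lambda_u)$ and $\varphi(w_a,\lambda_v)$, so it lies between their mean and their sum. Part (c) therefore gives
$$L/2\le\Phi\le L.\tag{6}$$

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every weighted digraph and every $k\ge3$,*
$$c\,(\Phi+T)\le\Gamma_{\min}(k)\le\Gamma_{\rm avg}(k)\le\Phi+2T.$$

**Theorem 3.3.** *There is an absolute constant $C$ such that, for every weighted digraph and every $k\ge3$,*
$$\Gamma_{\min}(k)\ge\Big(1-\frac{C}{\sqrt{\ln k}}-\frac{C\ln\ln n}{\ln k}\Big)\Phi.$$

If $\ln k/\ln\ln n\to\infty$ and $T=o(\Phi)$, both margins are therefore $(1+o(1))\Phi$. Markov's inequality, applied to $\Gamma(s,k)-\Gamma_{\min}(k)$, shows that almost all signings then have this margin.

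### 3.1. The upper bound for random signs

A vertex can carry at most $\ln k$ nats of information about the signs. We apply this fact along a chain of vertex sets, in the spirit of the generalized random energy model [6], and bound the remainder by a martingale argument.

*Proof of the upper bound in Theorem 3.2.* Fix $\lambda\in(0,\infty)^V$ and number the vertices so that $\lambda_1\ge\dots\ge\lambda_n$. Let $A_i$ be the set of arcs whose larger end is $i$. List the arcs in the order $A_1,A_2,\dots,A_n$.

Let $s$ be uniform, and let $\pi$ be an optimal labelling in (1), chosen as a function of $s$. For $a\in A_i$, let $\mathcal F_a$ be generated by $\pi(1),\dots,\pi(i)$ and the signs of the arcs preceding $a$. These $\sigma$-fields increase along the list, and $\mathcal F_a$ determines the block of $a$. Put $y_a=\mathbb E[s_a\mid\mathcal F_a]$. Index the blocks $B$ by pairs of labels. Then
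$$\Gamma(s,k)\le\sum_aw_a|y_a|+\sum_B|X_B|,\qquad X_B=\sum_{a\in B}w_a(s_a-y_a).\tag{7}$$

Consider the first sum, and write $A_{\le i}=A_1\cup\dots\cup A_i$. Conditioning reduces the entropy $H$, so the chain rule gives
$$\sum_{a\in A_{\le i}}H(s_a\mid\mathcal F_a)\ge H\big(s_{A_{\le i}}\mid\pi(1),\dots,\pi(i)\big)\ge|A_{\le i}|\ln2-ib.$$
This says that $\sum_{a\in A_{\le i}}\mathbb E\psi(y_a)\le ib$. Multiplying by $\lambda_i-\lambda_{i+1}$, with $\lambda_{n+1}=0$, and summing over $i$ yields
$$\sum_i\lambda_i\sum_{a\in A_i}\mathbb E\psi(y_a)\le b\sum_i\lambda_i.$$
By (3), $w_a|y_a|\le\varphi(w_a,\lambda_i)+\lambda_i\psi(y_a)$ for $a\in A_i$. Hence $\mathbb E\sum_aw_a|y_a|$ is at most the objective of (4) at $\lambda$.

For the second sum we prove a simple case of Davis's inequality [4]. Fix a pair of labels with block $B$, and put $g_a=w_a\mathbf 1[a\in B]$. Let $X_a$ and $Q_a$ be the partial sums of $g_a(s_a-y_a)$ and $g_a^2$, up to and including $a$. Both $g_a$ and $Q_a$ are $\mathcal F_a$-measurable. Writing $a-1$ for the preceding position and taking $0/0=0$, we have
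$$\mathbb E\Big[\frac{X_a^2}{\sqrt{Q_a}}\,\Big|\,\mathcal F_a\Big]\le\frac{X_{a-1}^2+g_a^2}{\sqrt{Q_a}}\le\frac{X_{a-1}^2}{\sqrt{Q_{a-1}}}+2\big(\sqrt{Q_a}-\sqrt{Q_{a-1}}\big).$$
Thus $\mathbb E[X_B^2/\|w_B\|_2]\le2\,\mathbb E\|w_B\|_2$. By Cauchy–Schwarz, $\mathbb E|X_B|\le\sqrt2\,\mathbb E\|w_B\|_2$.

Finally, for any labelling, the vector $y'_a=w_a/(\sqrt2\,\|w_B\|_2)$, $a\in B$, is feasible in (5). Indeed, its squares sum to $1/2$ on each nonempty block, there are at most $k^2$ blocks, and $\delta(v)$ meets at most $2k$ of them. Therefore $\sum_B\|w_B\|_2\le\sqrt2\,T$, and the second sum in (7) has mean at most $2T$. Taking the infimum over $\lambda$ completes the proof. $\square$

### 3.2. A lower bound for every number of clusters

Fix any signing $s$. At the cost of a constant factor, tails and heads may be clustered separately.

**Lemma 3.4.** *If $f$ and $g$ are maps on $V$ with at most $2k$ values each, then $\Gamma(s,k)\ge2^{-8}\Sigma(f,g)$, where $\Sigma(f,g)=\sum_{i,j}|\sigma(f^{-1}(i),g^{-1}(j))|$.*

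*Proof.* Regard both maps as taking values in $\{1,\dots,2k\}$. Let $X\subseteq V$ be uniform, and put $X_i=f^{-1}(i)\cap X$ and $Y_j=g^{-1}(j)\setminus X$. Since there are no loops, $\mathbb E\,\sigma(X_i,Y_j)=\frac14\sigma(f^{-1}(i),g^{-1}(j))$.

Choose uniformly $\lfloor(k-1)/2\rfloor\ge k/4$ of the sets $X_i$, and independently as many of the sets $Y_j$. Together with the set of remaining vertices, these form at most $k$ clusters. Each pair $(i,j)$ is retained with probability at least $1/64$. $\square$

**Lemma 3.5.** *Let $y\in[0,1]^J$ with $J\subseteq A$. Suppose that $J$ is randomly divided into groups, and that the group $G(a)$ of each $a$ satisfies $\mathbb E\|y_{G(a)}\|_2^2\le\kappa$. Then $\mathbb E\sum_G\|w_G\|_2\ge\kappa^{-1/2}\sum_{a\in J}w_ay_a$.*

*Proof.* Cauchy–Schwarz gives $\sum_G\|w_G\|_2\ge\sum_{a:\,y_a>0}w_ay_a/\|y_{G(a)}\|_2$. Apply Jensen's inequality to each term. $\square$

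We also use Khintchine's inequality $\mathbb E|\sum_jz_j\varepsilon_j|\ge\|z\|_2/\sqrt2$, valid for independent uniform signs $\varepsilon_j$ [20]. Applying it twice, with convexity of the Euclidean norm in between, gives $\mathbb E|\sum_{u,v}z_{uv}\varepsilon_u\varepsilon'_v|\ge\|z\|_2/2$.

*Proof of the lower bound in Theorem 3.2.* Choose colours $c_v,c'_v\in\{1,\dots,k\}$ and signs $\varepsilon_v,\varepsilon'_v$, all independent and uniform. Put $f(v)=(c_v,\varepsilon_v)$ and $g(v)=(c'_v,\varepsilon'_v)$. Group the arcs $(u,v)$ according to $(c_u,c'_v)$. Then
$$\mathbb E\,\Sigma(f,g)\ge\mathbb E\sum_G\Big|\sum_{a=(u,v)\in G}w_as_a\varepsilon_u\varepsilon'_v\Big|\ge\tfrac12\,\mathbb E\sum_G\|w_G\|_2.$$
Two distinct arcs share a group with probability $1/k$ if they have the same tail or the same head, and with probability $1/k^2$ otherwise. An optimal solution of (5) thus satisfies Lemma 3.5 with $\kappa=1+2+1=4$. Lemma 3.4 gives $\Gamma(s,k)\ge2^{-10}T$.

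Next let $r=\lfloor\log_2(2k)\rfloor$, so that $b\le r\le k$. Choose $g(v)=(c_v,\varepsilon_v)$ independently and uniformly in $\{1,\dots,r\}\times\{-1,1\}$, and put
$$Z_{u,j}=\sum_{a=(u,v):\ c_v=j}w_as_a\varepsilon_v.$$
Let $f(u)\in\{-1,1\}^r$ record the signs of $Z_{u,1},\dots,Z_{u,r}$. Both maps have at most $2k$ values, and
$$\Sigma(f,g)\ge\sum_{a=(u,v)}w_as_a\varepsilon_vf(u)_{c_v}=\sum_{u,j}|Z_{u,j}|.$$
A nonnegative vector $y$ attaining $K_b(w_{\delta^+(u)})$ has $\|y\|_2^2\le2b$. Grouping $\delta^+(u)$ by the colour of the head, we may take $\kappa=1+2b/r\le3$ in Lemma 3.5. With Khintchine's inequality, this gives
$$\mathbb E\,\Sigma(f,g)\ge6^{-1/2}\sum_uK_b(w_{\delta^+(u)}).$$
Exchanging tails and heads gives the same bound with $\delta^-$. By the triangle inequality, one of the two sums over $u$ is at least $L/2\ge\Phi/2$. Hence $\Gamma(s,k)\ge2^{-11}\Phi$, and the theorem holds with $c=2^{-12}$. $\square$

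### 3.3. The sharp lower bound

To obtain the leading constant, we assign almost every arc to one of its ends. Each vertex then describes the signs of its arcs by a word from a common random code, as in Shannon's rate–distortion theorem [19].

Two difficulties arise. The owner of an arc must be determined by the two cluster labels alone. Moreover, a vertex may have far more than $k$ neighbours, which the labels cannot tell apart. The next lemma handles the second difficulty through the signed hashing of [3]. It is proved in Appendix A.

**Lemma 3.6.** *Let $b\ge4$, $q=\lceil b^3\rceil$ and $J\subseteq A$. Let $x,y\in[0,1]^J$ satisfy $\sum_ax_a\psi(y_a)\le b$. For $a\in J$, let $o_a\in\{0,1\}$ have mean $x_a$, let $c_a$ be uniform in $\{1,\dots,q\}$, and let $\varepsilon_a$ be a uniform sign, all independent. Define $Z\in\mathbb R^q$ by $Z_j=\sum_{a:\,c_a=j}o_a\varepsilon_aw_a$. Then*
$$\mathbb E K_b(Z)\ge\sum_{a\in J}x_aw_ay_a-22\,b^{-1/2}K_b(w_J).$$

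Set $p=2\lceil\sqrt b\rceil$. A *plan with $t$ types* gives each vertex one of $t$ types. It also gives each arc $a=(u,v)$ a number $y_a\in[0,1]$ and nonnegative multiples $x_{a,u},x_{a,v}$ of $1/p$, subject to two conditions:

- $x_{a,u}+x_{a,v}\le1$, and $(x_{a,u},x_{a,v})$ depends only on the ordered pair of types of $u$ and $v$;
- $\sum_{a\in\delta(u)}x_{a,u}\psi(y_a)\le b$ for every vertex $u$.

The *value* of the plan is $\nu=\sum_{a=(u,v)}w_ay_a(x_{a,u}+x_{a,v})$.

**Lemma 3.7.** *If there is a plan with $t$ types and value $\nu$, then $\Gamma_{\min}(k)\ge\nu-O(b^{-1/2}+b^{-1}\ln t)\,L$.*

*Proof.* Put $\nu_u=\sum_{a\in\delta(u)}x_{a,u}w_ay_a$. By (2), $\nu_u\le K_b(w_{\delta(u)})$, so $\nu\le L$. We may therefore assume that $b$ exceeds a large constant and that $\ln t\le b/4$. Let
$$\beta=b-\ln t-4\sqrt b\ge b/2,\qquad q=\lceil b^3\rceil,\qquad N=\lceil e^{\beta+3\sqrt\beta}\rceil.$$
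The code $\mathcal C$ consists of the zero vector and $N$ independent uniform elements of $\{-1,1\}^q$. For fixed $z$, the probability that all $N$ words miss the event of Lemma 3.1(d) is at most $\exp(-e^{\sqrt\beta}/2)\le2/\sqrt\beta$. Together with part (a), this gives
$$\mathbb E\max_{f\in\mathcal C}\langle z,f\rangle\ge(1-4/\sqrt\beta)(\beta/b)K_b(z).\tag{8}$$

Fix a signing $s$. Give each vertex an *out-key* and an *in-key*. All keys are uniform in $\mathbb Z_p\times\{1,\dots,q\}\times\{-1,1\}$ and are independent of one another and of $\mathcal C$. On an arc $a=(u,v)$, the tail presents its out-key and the head presents its in-key. Let $r_a\in\{0,\dots,p-1\}$ be the sum of their first coordinates modulo $p$. The tail owns $a$ if $r_a<px_{a,u}$, and the head owns $a$ if $r_a\ge p-px_{a,v}$. No arc has two owners.

For $a\in\delta(u)$, let $(c_{a,u},\varepsilon_{a,u})$ be the last two coordinates of the key presented by the other end of $a$. Define $Z_u\in\mathbb R^q$ by
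$$Z_{u,j}=\sum_{a\text{ owned by }u:\ c_{a,u}=j}w_as_a\varepsilon_{a,u}.$$
Choose $f_u\in\mathcal C$ to maximize $\langle Z_u,f_u\rangle$. Label $u$ by its type, its two keys and $f_u$. The number of possible labels is at most
$$t(2pq)^2(N+1)\le3(2pq)^2e^{-\sqrt b}\,k\le k.$$

Give an arc owned by $u$ the value $\varepsilon_{a,u}f_u(c_{a,u})$, and give an arc with no owner the value $0$. This value depends only on the ordered pair of labels of the ends, so it defines a matrix $M$ in (1). Hence $\Gamma(s,k)\ge\sum_u\langle Z_u,f_u\rangle$.

Now condition on the two keys of $u$. Different arcs of $\delta(u)$, including opposite arcs, present independent keys to $u$. The ownership indicators, the colours $c_{a,u}$ and the signs $s_a\varepsilon_{a,u}$ are thus distributed as in Lemma 3.6, whatever $s$ is. That lemma and (8) give
$$\mathbb E\langle Z_u,f_u\rangle\ge\nu_u-O(b^{-1/2}+b^{-1}\ln t)\,K_b(w_{\delta(u)}).$$
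Summing over $u$ proves the lemma. $\square$

It remains to find a plan with few types and value close to $\Phi$. We obtain it from the optimality conditions of a smoothed version of (4).

*Proof of Theorem 3.3.* We may assume $p\ge8$. For $a=(u,v)$, put $\mu_a=(\lambda_u^{-p}+\lambda_v^{-p})^{-1/p}$, which lies between $\frac12\min\{\lambda_u,\lambda_v\}$ and $\min\{\lambda_u,\lambda_v\}$. Then
$$F(\lambda):=b\sum_v\lambda_v+\sum_a\varphi(w_a,\mu_a)\ge\Phi.$$
Let $\lambda_0=\Phi/(pbn)$. The function $F$ is continuous and coercive on $[\lambda_0,\infty)^V$, so it has a minimizer $\lambda$ there. If $\lambda'$ has objective at most $2\Phi$ in (4), then $F(2\lambda'+\lambda_0\mathbf 1)\le5\Phi$. It follows that
$$\lambda_0\le\lambda_v\le5\Phi/b=5pn\lambda_0\qquad\forall v\in V.\tag{9}$$

Put $y_a=\tanh(w_a/\mu_a)$ and $\xi_{a,u}=\partial\mu_a/\partial\lambda_u=(\mu_a/\lambda_u)^{p+1}$. Optimality gives
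$$\partial_uF=b-\sum_{a\in\delta(u)}\xi_{a,u}\psi(y_a)\ge0,\tag{10}$$
with equality unless $\lambda_u=\lambda_0$. Since $\lambda_u\xi_{a,u}+\lambda_v\xi_{a,v}=\mu_a$, equation (3) yields
$$\Phi\le F(\lambda)=\sum_aw_ay_a+\sum_u\lambda_u\,\partial_uF\le\sum_aw_ay_a+\Phi/p.\tag{11}$$
The numbers $(\mu_a/\lambda_u)^p$ and $(\mu_a/\lambda_v)^p$ sum to $1$. By convexity,
$$1-1/p\le2^{-1/p}\le\xi_{a,u}+\xi_{a,v}\le1.$$

Give $v$ the type $\lfloor p^2\ln(\lambda_v/\lambda_0)\rfloor$. By (9), there are $t\le1+p^2\ln(5pn)$ types, so $\ln t=O(\sqrt b+\ln\ln n)$. The types of $u$ and $v$ confine $\ln(\lambda_u/\lambda_v)$ to an interval of length $2/p^2$. Also,
$$\ln\xi_{a,u}=-\frac{p+1}{p}\ln\big(1+(\lambda_u/\lambda_v)^p\big)$$
is a $2p$-Lipschitz function of $\ln(\lambda_u/\lambda_v)$.

Let $x_{a,u}$ be the infimum of $\xi_{a,u}$ over that interval, rounded down to a multiple of $1/p$. Then
$$(1-4/p)\,\xi_{a,u}-1/p\le x_{a,u}\le\xi_{a,u}.$$
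By (10), these numbers form a plan, and $x_{a,u}+x_{a,v}\ge1-7/p$. By (11), its value is at least $(1-8/p)\Phi$. Lemma 3.7 and (6) complete the proof. $\square$

## 4. Consequences for unweighted digraphs

In this section all weights equal $1$, and $d_v=|\delta(v)|$. From (2), (5) and (6),
$$\Phi\asymp L\asymp\sum_v\min\big\{d_v,\sqrt{d_v\ln k}\big\},\qquad T\le k\sqrt m.\tag{12}$$

### 4.1. Fixed-choice and regular networks

A sociometric questionnaire often asks every respondent for the same number of names. For such networks the baseline has a closed form, however uneven the in-degrees are.

**Corollary 4.1.** *Suppose that every vertex has out-degree $d$, or that every vertex has total degree $2d$. Let $k\ge3$, and let $y$ be the largest number in $[0,1]$ with $d\,\psi(y)\le\ln k$. Then*
$$\big(1-O(1/\sqrt{\ln k})\big)\,my\le\Gamma_{\min}(k)\le\Gamma_{\rm avg}(k)\le my+2k\sqrt m.$$
*In particular, both the maximum and the mean of $\mathrm{RCC}(s,k)/m$ over all signings equal*
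$$h^{-1}\Big(\max\Big\{0,\,1-\frac{\log_2k}{d}\Big\}\Big)+O\Big(\frac1{\sqrt{\ln k}}+\frac{k}{\sqrt m}\Big),$$
*where $h:[0,\frac12]\to[0,1]$ is the binary entropy function.*

*Proof.* In both cases $m=dn$. Restrict (4) to constant vectors. Lemma 3.1(c) and the convexity of $\psi$ give $\Phi\le K_{nb}(w)=my$. The upper bound follows from Theorem 3.2 and (12).

For the lower bound, use one type and $y_a=y$. In the first case, set $x=1$ at tails and $x=0$ at heads. In the second, set $x=\frac12$ at both ends. This is a plan of value $my$, and $L\le2my$, so Lemma 3.7 applies. The last statement follows from $\psi(y)=\big(1-h(\frac{1-y}2)\big)\ln2$. $\square$

For example, take $k\to\infty$, $k^2=o(m)$ and $\log_2k\sim d/2$. Every signing can then be fitted with an error rate of at most $h^{-1}(\frac12)+o(1)$, about $11\%$, and random signs admit no better rate.

For the complete digraph, $d=n-1$. If $k\to\infty$ and $k^2=o(n\ln k)$, both margins are $(1+o(1))\,n^{3/2}\sqrt{2\ln k}$.

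### 4.2. Networks with a given number of arcs

**Corollary 4.2.** *For all $m\ge1$ and $k\ge3$, the least margin of a signed digraph with $m$ arcs of unit weight has order*
$$\min\Big\{m,\ \ m^{3/4}\sqrt{\ln k}+k\sqrt m,\ \ m^{3/4}(k\ln k)^{1/4}\Big\}.$$

*Proof.* By Theorem 3.2 and (6), it suffices to minimize $L+T$ up to constants. For $\theta>0$, let $U=\{v:d_v>\theta\}$, so that $|U|\le2m/\theta$. If at least $m/2$ arcs have an end outside $U$, then
$$L\ge\sum_vd_v\min\{1,\sqrt{b/d_v}\}\ge\tfrac m2\min\{1,\sqrt{b/\theta}\}.$$
Otherwise more than $m/2$ arcs lie inside $U$, and each vertex meets at most $4m/\theta$ of them. A constant vector on these arcs in (5) gives
$$T\ge\tfrac m2\min\big\{1,\ k/\sqrt m,\ \sqrt{k\theta/(4m)}\big\}.$$

For $\theta=3\sqrt m$ we have $|U|^2<m/2$, so the first case occurs and $L=\Omega(\min\{m,m^{3/4}\sqrt b\})$. For $\theta=\sqrt{mb/k}$, either case gives
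$$L+T=\Omega\big(\min\{m,\ k\sqrt m,\ m^{3/4}(kb)^{1/4}\}\big).$$
Together these estimates prove the lower bound.

For the upper bound, the margin never exceeds $m$, which settles the case $k>m$. For $k\le m$, take any $m$ arcs from a set of $n_1$ vertices to a disjoint set of $n_2\ge n_1$ vertices. By Cauchy–Schwarz,
$$L\le\sqrt{8bn_2m},\qquad T\le\min\{k\sqrt m,\sqrt{n_1km}\}.$$
The choice $n_1=n_2=\lceil\sqrt m\rceil$ gives the second term in the statement. The choice $n_1=\lceil\sqrt{mb/k}\rceil$, $n_2=\lceil\sqrt{mk/b}\rceil$ gives the third. $\square$

The extremal examples thus change shape near $k=(m\ln m)^{1/3}$. Below that point a dense bipartite digraph with equal sides attains the bound, and above it the examples have increasingly unequal sides.

## 5. Concluding remarks

We have determined how much relaxed balance a weighted digraph must show regardless of its signs. The order of magnitude holds for every $k\ge3$, and the leading constant holds under the conditions stated after Theorem 3.3. The inequality $\Gamma_{\rm avg}(k)\le\Phi+2T$ has explicit constants. It bounds the effect of chance without solving any RCC instance.

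The lower bounds have not been optimized and are not numerically informative for the small benchmarks of [10]. Our random model uses fair independent signs, so it does not account for a surplus of positive arcs or for reciprocity.

Three questions remain open:

- Can the term $\ln\ln n$ be removed from Theorem 3.3? It is absent in Corollary 4.1.
- What is the leading constant when $T$ is not negligible compared with $\Phi$?
- What is the corresponding baseline for the symmetric RCC problem of [10], in which opposite arcs of opposite signs cancel?

## Appendix A

*Proof of Lemma 3.1.* (a) By (2), dividing $y$ by the stated square root makes it feasible for $K_\beta$. For the second assertion, take $y$ optimal for $K_b(z)$.

(b) A feasible $y$ has $\|y\|_\infty\le1$ and $\|y\|_2^2\le2\beta$, which gives the first assertion. For the second, let $z'$ retain the $\lceil\beta\rceil$ entries of $z$ of largest absolute value, or all entries if there are fewer. Put $z''=z-z'$. Part (a) with $y=\operatorname{sign}z'$ gives $\|z'\|_1\le2K_\beta(z)$.

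Suppose that $z''\ne0$. If $\sqrt\beta\,\|z''\|_\infty\le\|z''\|_2$, then $y=\sqrt\beta\,z''/\|z''\|_2$ is feasible, so $\sqrt\beta\,\|z''\|_2\le K_\beta(z)$. Otherwise $\sqrt\beta\,\|z''\|_2\le\beta\|z''\|_\infty\le\|z'\|_1$.

(c) and (d) By (3), the infimum in (c) is at least $K_\beta(z)$. Suppose first that $z$ has at most $\beta/\ln2$ nonzero entries. Then $K_\beta(z)=\|z\|_1$, and (c) follows by letting $\lambda\to0$. A uniform $f$ matches the signs of all nonzero entries with probability at least $e^{-\beta}$, which gives (d).

Otherwise, continuity provides $\lambda>0$ such that $y_j=\tanh(z_j/\lambda)$ satisfies $\sum_j\psi(y_j)=\beta$. By (3), $\langle z,y\rangle=\beta\lambda+\sum_j\varphi(z_j,\lambda)$, so both sides equal $K_\beta(z)$. This proves (c) and shows that $\lambda\le K_\beta(z)/\beta$.

Let $\mathbb Q$ be the product distribution on $\{-1,1\}^J$ with means $y_j$. Its log-density with respect to the uniform distribution is
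$$\Lambda(f)=\sum_j\big(z_jf_j/\lambda-\ln\cosh(z_j/\lambda)\big)=\beta+\frac{\langle z,f\rangle-K_\beta(z)}{\lambda}.$$
Under $\mathbb Q$, its mean is $\beta$. Since $|\tau|\le|\sinh\tau|$, its variance is
$$\sum_j(z_j/\lambda)^2(1-y_j^2)\le\sum_jy_j^2\le2\beta.$$
The event $|\Lambda-\beta|\le2\sqrt\beta$ therefore has $\mathbb Q$-probability at least $\frac12$, and uniform probability at least $\frac12e^{-\beta-2\sqrt\beta}$. On this event,
$$\langle z,f\rangle\ge K_\beta(z)-2\lambda\sqrt\beta\ge(1-2/\sqrt\beta)K_\beta(z).\qquad\square$$

*Proof of Lemma 3.6.* Write $K=K_b(w_J)$ and $\nu=\sum_ax_aw_ay_a$. By (2), $\nu\le K$ and $\sum_ax_ay_a^2\le2b$. Call $a$ *large* if $y_a>b^{-1/2}$, and *small* otherwise. Then $\sum_{a\text{ large}}x_a\le2b^2$.

Let cell $j$ consist of the indices with $o_a=1$ and $c_a=j$, and let $Y_j$ be the sum of $\varepsilon_ay_a$ over its small indices. The terms of $Y_j$ are independent and symmetric, so
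$$\mathbb EY_j^2\le2b/q,\qquad\mathbb EY_j^4\le2/q+12b^2/q^2.$$
Let $\chi$ be the nearest-point projection onto $[-1,1]$. Define $\eta\in[-1,1]^q$ by
$$\eta_j=\begin{cases}\chi(Y_j)&\text{if cell $j$ has no large index,}\\ \varepsilon_ay_a&\text{if $a$ is its only large index,}\\ 0&\text{otherwise.}\end{cases}$$

We first estimate $\mathbb E\langle Z,\eta\rangle$. Condition on $o_a=1$ and $c_a=j$. The cell contains a large index other than $a$ with probability at most $2b^2/q\le2/b$. If it does, $\eta_j$ does not depend on $\varepsilon_a$, so $\varepsilon_a\eta_j$ has mean zero.

Suppose that it does not. If $a$ is large, then $\varepsilon_a\eta_j=y_a$. If $a$ is small, write $Y_j=Y'+\varepsilon_ay_a$. The mean of $\varepsilon_a\eta_j$ over $\varepsilon_a$ is
$$\tfrac12\big(\chi(Y'+y_a)-\chi(Y'-y_a)\big).$$
This is always nonnegative, and it equals $y_a$ when $|Y'|\le\frac12$. Chebyshev's inequality gives $\Pr(|Y'|>\frac12)\le8b/q\le2/b$. Summing over $a$,
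$$\mathbb E\langle Z,\eta\rangle\ge(1-4/b)\,\nu.\tag{13}$$

We next show that $\eta$ is nearly feasible for $K_b$. By (2) and an expansion of $\sum_jY_j^2$, we have $\sum_j\psi(\eta_j)\le R_1+R_2+R_3$, where
$$R_1=\sum_ao_a\psi(y_a),\qquad R_2=\sum_{\substack{a<a'\text{ small}\\c_a=c_{a'}}}o_ao_{a'}\varepsilon_a\varepsilon_{a'}y_ay_{a'},\qquad R_3=\sum_jY_j^4.$$
These satisfy $\mathbb ER_1\le b$, $\operatorname{Var}R_1\le b$, $\mathbb ER_2^2\le2b^2/q\le1$ and $\mathbb ER_3\le5$. Lemma 3.1(a) gives
$$\langle Z,\eta\rangle\le(1+\rho)K_b(Z),\qquad\rho=\frac{|R_1-\mathbb ER_1|+|R_2|}{b}+\sqrt{\frac{R_3}{b}},$$
and the moment bounds give $(\mathbb E\rho^2)^{1/2}\le4b^{-1/2}$.

Finally, split $w_J=w'+w''$ as in Lemma 3.1(b), and split $Z=Z'+Z''$ accordingly. We have $\|Z'\|_1\le\|w'\|_1$ and $\mathbb E\|Z''\|_2^2\le\|w''\|_2^2$. Hence
$$\big(\mathbb EK_b(Z)^2\big)^{1/2}\le\|w'\|_1+\sqrt{2b}\,\|w''\|_2\le5K.$$
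By Cauchy–Schwarz and (13),
$$\mathbb EK_b(Z)\ge(1-4/b)\,\nu-20\,b^{-1/2}K\ge\nu-22\,b^{-1/2}K.\qquad\square$$
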